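\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Vall}{\mathcal{V}_{\mathrm{all}}}
\newcommand{\hV}{\widehat{\mathcal{V}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\PE}{P_{\mathcal{E}}}
\newcommand{\tm}{\tilde m}

\title{\textbf{How closely may one look at the data before choosing}\\
\textbf{which pairs of $K$-means clusters to test?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
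\maketitle

\begin{abstract}
After $K$-means clustering, the pairs of clusters to be compared are often
chosen by inspecting the data. \citet{yunhe} give a selective p-value for
pre-specified pairs and adjust it for three particular ways of choosing them.
We ask when any adjustment is needed. Suppose that $n$ Gaussian observations
share a common mean, and fix the dimension, the number of clusters $K\geq3$,
and the number of iterations. We let the analyst choose the pairs in an
arbitrary way after seeing all cluster assignments, the exact cluster centers
at every iteration, and the entire data set with noise of relative size $\tau$
added to each entry. We prove that the unadjusted test controls the Type I
error asymptotically, uniformly over such choices, if and only if
$n\tau\to\infty$. In particular, no rule based on the cluster centers requires
a correction in the limit, in contrast with the classical analysis of variance.
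The same condition suffices when the variance is unknown. For arbitrary means
and finite samples, we give an exact test for any choice made from the
assignments and the noisy data, together with a bound on its distance from the
unadjusted test.
\end{abstract}

\section{Introduction}
When several pre-specified groups are compared, choosing the comparison after
looking at the group means inflates the Type I error, and the inflation does
not go away as the sample size grows. When the groups are themselves produced
by clustering, there are two selection events: the clustering, and the choice
of clusters to compare. In this work, we show that once the first event has
been accounted for in the standard way, the second behaves very differently
from its classical counterpart.

The first event is well studied within the conditional framework of
\citet{fithian}. \citet{gao} treat hierarchical clustering, \citet{chenwitten}
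treat $K$-means clustering, and \citet{yunbarber} allow an unknown variance.
More recently, \citet{chengao} allow an unknown covariance matrix, assuming
that the pair is fixed in advance or that every pair is tested. The second
event is the subject of \citet{yunhe}, who construct a test for a set of pairs
and adjust it for the cases where the set consists of the farthest pairs, the
closest pairs, or the pairs on one side of a distance threshold. They report
that omitting the adjustment has little effect in simulations unless $K$ is
large, and the adjusted and unadjusted p-values agree in their data example.
To our knowledge, this has not been explained, and it is not known whether it
extends to other ways of choosing the pairs.

General-purpose methods handle an arbitrary choice by showing the analyst a
randomized version of the data, and then either conditioning on it
\citep{tiantaylor,bi,leiner} or lowering the nominal level \citep{zrnic}.
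These methods change the test, at a cost that grows as the noise decreases. Our
main result concerns the unchanged test and noise that vanishes. The closest
work in technique is \citet{ota}, who derives a Poisson limit for the Lasso
selection region in proportional dimensions, with independent exponential
distances to the two truncation endpoints. Exponential distances also arise
here. We need their distribution conditional on an almost exact copy of the
data, and their rates are unequal.

\subsection{Choosing the pairs from a view of the data}\label{sec:view}
Let $X\in\mathbb{R}^{n\times q}$ have independent rows
\begin{align}\label{eq:model}
X_i\sim\mathcal{N}(\mu_i,\sigma^2I_q).
\end{align}
Lloyd's algorithm starts from $K$ observations whose indices are drawn
independently of the data. We call them the seeds, and relabel so that the
initial centers are $m_l^{(0)}=X_l$ for $l\in[K]$. At step $j=0,\ldots,J$, each
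observation receives the label of its nearest center in
$m^{(j)}=(m^{(j)}_1,\ldots,m^{(j)}_K)$, and $m_l^{(j+1)}$ is the average of the
observations labeled $l$. We write $\cC(X)$ for the labels at all steps and
$\cC_1,\ldots,\cC_K$ for the clusters at step $J$. If a cluster is ever empty,
we set all p-values to 1; finite-sample statements exclude this event.

Let $\Vall$ be the set of all pairs $k<k'$ in $[K]$. For a nonempty
$\cV\subseteq\Vall$, the null hypothesis of interest is
\[
H_{0,\cV}:\ \bar\mu_{\cC_k}=\bar\mu_{\cC_{k'}}\ \text{ for all }(k,k')\in\cV,
\]
where $\bar\mu_{\cC_k}$ is the average of $\mu_i$ over $\cC_k$. To describe
what the analyst sees when choosing $\cV$, let $Y=X+\tau\sigma W$, where $W$ is
an independent matrix of independent standard normal entries, and define the
\emph{view}
\[
\cW_\tau=\big(\cC(X),\ m^{(0)},\ldots,m^{(J+1)},\ Y\big).
\]
A \emph{$\tau$-rule} $\hV$ is any measurable, possibly randomized, function of
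$\cW_\tau$ whose values are nonempty subsets of $\Vall$. The centers in the
view carry no noise, so the rules of \citet{yunhe} are covered for every
$\tau$. So is a choice made by eye from scatter plots of $Y$.

We obtain the following results.
\begin{itemize}
\item Under a common mean, all $\tau$-rules can be ignored asymptotically if
and only if $n\tau\to\infty$ (Theorem \ref{thm:main}). The condition remains
sufficient when $\sigma$ is unknown (Theorem \ref{thm:unknown}).
\item For arbitrary means and every $n$, there is an exact test for any choice
based on $\cC(X)$ and $Y$ (Theorem \ref{thm:exact}). On an interval truncation
set, it is close to the unadjusted test once $\tau$ is large compared with the
reciprocal of the test statistic (Proposition \ref{prop:close}).
\end{itemize}

Section \ref{sec:review} reviews the tests of \citet{yunhe}. Sections
\ref{sec:main} and \ref{sec:unknown} give the asymptotic results for known and
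unknown variance, Section \ref{sec:exact} gives the exact test, and Section
\ref{sec:disc} discusses limitations. Proofs are in the Appendix.

We write $[n]=\{1,\ldots,n\}$ and $x^\pm=\max(\pm x,0)$. The symbols
$\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the Euclidean or Frobenius
norm and inner product, and $\mathbf 1_{\mathcal A}$ is the indicator vector of
a set $\mathcal A$. We abbreviate ``with probability tending to one'' as w.h.p.

\section{Tests of \texorpdfstring{\citet{yunhe}}{Yun and He}}\label{sec:review}
Let $\PE$ project onto the span $\mathcal E$ of the vectors
$\mathbf 1_{\cC_k}/|\cC_k|-\mathbf 1_{\cC_{k'}}/|\cC_{k'}|$ for
$(k,k')\in\cV$, and let $d=q\dim(\mathcal E)$. Define
$T_\sigma=\|\PE X\|/\sigma$ and
\[
x_\sigma(\psi)=\psi\,\frac{\sigma\PE X}{\|\PE X\|}+(I_n-\PE)X,\qquad
\cS_\sigma=\{\psi\geq0:\cC(x_\sigma(\psi))=\cC(X)\}.
\]
The p-value $p_\sigma(\cV)$ is the upper tail probability at $T_\sigma$ of the
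$\chi_d$ distribution restricted to $\cS_\sigma$. For a single pair it is the
p-value of \citet{chenwitten}. By \citet[Theorem 1]{yunhe}, if $\cV$ is
pre-specified, then $p_\sigma(\cV)$ is uniform under $H_{0,\cV}$ given
$\cC(X)$.

If the pairs are chosen by a known function $\hV(X)$, the authors further
restrict $\cS_\sigma$ to those $\psi$ for which the same pairs are chosen. We
write $p_{\sigma,\mathrm{adj}}$ for the resulting p-value (their
$p_{\sigma,J}$). By their Theorem 3, it is uniform under the null hypothesis
given $\cC(X)$ and $\hV$. We call $p_\sigma(\hV)$, which treats the chosen
pairs as pre-specified, the \emph{unadjusted} p-value.

\section{A sharp threshold for ignoring the choice of
\texorpdfstring{$\cV$}{V}}\label{sec:main}
Theorem \ref{thm:main} identifies the noise levels at which the unadjusted
p-value is valid.

\begin{theorem}\label{thm:main}
Suppose that $\mu_1=\cdots=\mu_n$ in \eqref{eq:model}. Fix $q\geq1$, $K\geq2$,
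$J\geq0$, and $\alpha\in(0,1)$, and let $\tau=\tau_n$. All suprema below are
over $\tau$-rules.
\begin{enumerate}
\item[(i)] If $n\tau_n\to\infty$, then
\[
\sup_{\hV}\ \EE\Big|\PP\big(p_\sigma(\hV)\leq\alpha\mid\cW_\tau\big)
-\alpha\Big|\longrightarrow0 .
\]
\item[(ii)] If $K\geq3$ and $n\tau_n$ is bounded, then
\[
\liminf_{n\to\infty}\ \sup_{\hV}\ \PP\big(p_\sigma(\hV)\leq\alpha\big)>\alpha .
\]
\end{enumerate}
Consequently, for $K\geq3$, the worst-case Type I error tends to $\alpha$ if
and only if $n\tau_n\to\infty$.
\end{theorem}

When $K=2$ there is no choice to make. Note that the view determines the
statistic $T_\sigma$ exactly, for every $\cV$. Part (i) therefore allows the
analyst to compute all of the test statistics and test the largest one.

We briefly describe the mechanism. The statistic $T_\sigma$ is of order
$\sqrt n$, so in the coordinate $\psi=T_\sigma+s/T_\sigma$ the $\chi_d$ density
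is nearly proportional to $e^{-s}$. A unit change in $s$ moves the observations
by order $1/n$. Near $s=0$, the truncation set is thus an interval $[-A,B]$
determined by the few observations within order $1/n$ of a cluster boundary,
and the p-value is close to
\begin{align}\label{eq:Psi}
\Psi(A,B)=\frac{1-e^{-B}}{e^{A}-e^{-B}}.
\end{align}
If $n\tau\to\infty$, the view does not resolve these small distances. Given the
view, $A$ and $B$ are then close to independent exponential variables. The
divergence theorem shows that their rates differ by one, which makes
\eqref{eq:Psi} uniform. The main difficulty is that a single observation moves
the boundaries by order $1/n$ as well, and that boundaries from different
iterations might nearly coincide. We handle both without any genericity
assumption on the run of the algorithm.

\begin{remark}
Part (i) says that any function of the view is asymptotically an independent
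filter in the sense of \citet{bourgon}. It also says that the test is noise
sensitive in the sense of \citet{bks}. For example, with $\tau=n^{-0.9}$, the
p-values computed from $X$ and from $Y$ are asymptotically independent under a
common mean.
\end{remark}

\citet[Remark 3]{yunhe} observe in simulations that the unadjusted test is
conservative for the closest pairs. For a single pair, Proposition
\ref{prop:single} proves this for every $n$, and shows that the adjustment
itself vanishes in the limit.

\begin{proposition}\label{prop:single}
If $\hV$ consists of the pair with the closest centers, then
$p_\sigma(\hV)\geq p_{\sigma,\mathrm{adj}}$. If it consists of the pair with
the farthest centers, then $p_\sigma(\hV)\leq p_{\sigma,\mathrm{adj}}$. In both
cases, under a common mean and with $q,K,J$ fixed,
$\EE|p_\sigma(\hV)-p_{\sigma,\mathrm{adj}}|\to0$.
\end{proposition}

\section{Unknown variance}\label{sec:unknown}
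We next consider the test of \citet[Section 5.2]{yunhe}. Let $\mathcal K$ be
the set of clusters that occur in $\cV$. Let $P_1X$ have rows
$X_i-m_k^{(J+1)}$ for $i\in\cC_k$ with $k\in\mathcal K$, and zero rows
otherwise, and let $d^*=q\sum_{k\in\mathcal K}(|\cC_k|-1)$. Their truncated $F$
p-value $p^*(\cV)$ can be written as follows. With $T=\|\PE X\|$ and
$S=\|P_1X\|$, consider the curve
\begin{align}\label{eq:arc}
r\ \longmapsto\ \frac rT\,\PE X+\frac{\sqrt{T^2+S^2-r^2}}{S}\,P_1X
+(I_n-\PE-P_1)X .
\end{align}
Then $p^*(\cV)$ is the upper tail probability at $r=T$ of the density
proportional to $r^{d-1}(T^2+S^2-r^2)^{d^*/2-1}$, restricted to those $r$ at
which \eqref{eq:arc} reproduces $\cC(X)$. By their Theorem 5, it is uniform
under a common mean when $\cV$ is pre-specified.

\begin{theorem}\label{thm:unknown}
Theorem \ref{thm:main}(i) holds with $p^*$ in place of $p_\sigma$.
\end{theorem}

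\section{An exact test for an arbitrary choice of
\texorpdfstring{$\cV$}{V}}\label{sec:exact}
We now allow arbitrary $n,q,K,J$ and means, with $\sigma$ known and $\tau>0$.
Suppose that $\hV$ is a function of $\cC(X)$ and $Y$ alone. Following the idea
of conditioning on a randomized view \citep{tiantaylor,bi,leiner}, let
$\xi=\langle W,\PE X\rangle/\|\PE X\|$, and define $p_{\sigma,\tau}(\cV)$ as
the upper tail probability at $T_\sigma$ of the density proportional to
\begin{align}\label{eq:tilt}
\psi^{d-1}\exp\left\{-\frac{\psi^2}2
-\frac{(\psi-T_\sigma-\tau\xi)^2}{2\tau^2}\right\},\qquad\psi\in\cS_\sigma .
\end{align}
Computing it requires the set $\cS_\sigma$ and a one-dimensional integral, but
no knowledge of the rule.

\begin{theorem}\label{thm:exact}
On the event that $H_{0,\hV}$ holds,
$\PP\big(p_{\sigma,\tau}(\hV)\leq\alpha\mid\cC(X),Y\big)=\alpha$.
\end{theorem}

Theorem \ref{thm:exact} follows from a standard argument. Its interest here is
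that conditioning on $Y$ changes little, even for small $\tau$. Proposition
\ref{prop:close} is deterministic, and so applies under the alternative too.

\begin{proposition}\label{prop:close}
Suppose that $\cS_\sigma$ is an interval, $\tau\leq1$, and
$h=T_\sigma-(d-1)/T_\sigma>0$. If $\eta=(1+|\xi|)/(\tau h)\leq1/2$, then
\[
|p_{\sigma,\tau}(\cV)-p_\sigma(\cV)|\leq C\,\eta\log(1/\eta)
\]
for an absolute constant $C$. For a general $\cS_\sigma$, the bound holds if
both p-values are computed on the connected component of $\cS_\sigma$
containing $T_\sigma$, and Theorem \ref{thm:exact} remains true after this
change.
\end{proposition}

For each $\cV$, the variable $\xi$ is standard normal. Thus, if $K$ and $q$ are
fixed and $T_\sigma$ is at least of order $\sqrt n$, the bound tends to zero
whenever $\tau\sqrt n\to\infty$. If also $\tau\to0$, the noise in the cluster
averages of $Y$ is negligible compared with $\sigma/\sqrt{|\cC_k|}$.

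\section{Discussion}\label{sec:disc}
We have shown that, under a common mean, the selective p-values for $K$-means
clusters are decided by features of the data at scale $1/n$. An analyst can
inflate the limiting Type I error through the choice of pairs exactly when the
view resolves that scale.

Theorems \ref{thm:main} and \ref{thm:unknown} have three limitations. They
assume a common mean. They fix the number of iterations, which covers a run
with an iteration cap but not an uncapped run to convergence. They also fix $K$
and $q$ and give no rate, so they do not conflict with the inflation that
\citet{yunhe} observe for $n=120$ and $K=20$. The test of Section
\ref{sec:exact} is valid without these restrictions, but its view omits the
exact centers. It would be of interest to determine how fast $K$ may grow in
Theorem \ref{thm:main}(i), and whether a threshold of the same kind holds for
the tests of \citet{chengao}, which condition on less.

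\appendix
\section{Appendix}
Appendix \ref{app:layer} describes the observations near the cluster
boundaries. Appendix \ref{app:suff} proves Theorems \ref{thm:main}(i) and
\ref{thm:unknown}, Appendix \ref{app:nec} proves Theorem \ref{thm:main}(ii),
and Appendix \ref{app:rest} contains the remaining proofs.

In Appendices \ref{app:layer}--\ref{app:nec} we take $\mu_i=0$ and $\sigma=1$,
by equivariance. Let $\gamma$ be the standard Gaussian measure on
$\mathbb R^q$ and $\varphi$ its density. Unless stated otherwise, we condition
on the seeds, which are almost surely distinct. The constants $c,C>0$ may
depend on the seeds and change from line to line, and limits of random
quantities are in probability. A statement that holds w.h.p.\ for every value
of the seeds also holds w.h.p.\ unconditionally.

\subsection{Observations near the cluster boundaries}\label{app:layer}

\subsubsection{Preliminaries}
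For distinct points $m=(m_1,\ldots,m_K)$, let $V_k(m)$ be the Voronoi cell of
$m_k$, and let
\[
\delta_{kl}(x;m)=\frac{\|x-m_l\|^2-\|x-m_k\|^2}{2\|m_k-m_l\|}.
\]
This is the signed distance from $x$ to the bisecting hyperplane $H_{kl}(m)$.
It is affine in $x$, with a unit gradient that we denote by $\nu_{kl}$, or
simply $\nu$. Put $\theta^{(0)}=m^{(0)}$, and let $\theta_k^{(j+1)}$ be the
$\gamma$-centroid of $V_k(\theta^{(j)})$. Each centroid is interior to its
cell, so these centers are distinct at every step. We abbreviate
$\theta_k=\theta_k^{(J+1)}$ and $\pi_k=\gamma(V_k(\theta^{(J)}))$.

We work with a \emph{rounded run} of the algorithm. Let $U=(U_0,\ldots,U_J)$ be
independent and uniform on $[0,1]^{Kq}$. Start from $\tm^{(0)}=m^{(0)}$, assign
labels using $\tm^{(j)}$, and obtain $\tm^{(j+1)}$ by rounding the vector of
cluster averages to the lattice $n^{-3/2}(\mathbb Z^{Kq}+U_j)$. Lemma
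\ref{lem:layer} will show that w.h.p.\ rounding changes no label. The
\emph{walls} of step $j$ are the hyperplanes $H_{kl}(\tm^{(j)})$. The
\emph{slack functions} of a label sequence $(k_0,\ldots,k_J)$ are
$\delta_{k_jl}(\cdot\,;\tm^{(j)})$ for $0\leq j\leq J$ and $l\neq k_j$. The
\emph{slacks} of an observation are the values at that observation of the slack
functions of its own labels.

Let $\#(D)$ be the number of observations in $D$. W.h.p.,
$\max_i\|X_i\|\leq\frac12\log n$ and
\begin{align}\label{eq:vc}
|\#(D)-n\gamma(D)|\leq C\big(\sqrt{n\gamma(D)\log n}+\log n\big)
\end{align}
for all sets $D$ defined by a bounded number of quadratic inequalities. This is
the relative Vapnik--Chervonenkis inequality \citep[Theorem 5.1]{bbl}.
Integrating \eqref{eq:vc} over level sets gives uniform convergence of the
empirical moments of order at most two over such sets. By induction,
$\tm^{(j)}\to\theta^{(j)}$, and w.h.p.\ all clusters have at least $cn$
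members. Also, every slab of half-width $w\geq(\log n)/n$ contains at most
$Cnw$ observations.

Define the \emph{separation} of the hyperplanes $H=\{\langle\nu,x\rangle=b\}$
and $H'=\{\langle\nu',x\rangle=b'\}$, with unit normals, as
$\min_\pm\|(\nu,b)\pm(\nu',b')\|$. Suppose it is at least $\eta$, and let
$w\leq\eta/4$. Let $D$ be the set of points of norm at most $\log n$ within $w$
of both hyperplanes. Then
\begin{align}\label{eq:two}
\gamma(D)\leq\frac{Cw^2\log n}{\eta}\qquad\text{and}\qquad
\int_{D\cap H}\varphi\leq\frac{Cw\log n}{\eta},
\end{align}
where the integral is with respect to surface measure (counting measure if
$q=1$). To see this, orient the normals so that
$\langle\nu,\nu'\rangle\geq0$. If $D$ is nonempty, then
$|b-b'|\leq2w+\|\nu-\nu'\|\log n$. The sine of the angle between the normals is
therefore at least $c\eta/\log n$, which gives \eqref{eq:two}. Note also that
w.h.p.\ two walls $H_{kl},H_{kl'}$ of the same step have separation at least
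$c$, since their limits reflect $\theta_k^{(j)}$ to different points.

Lemma \ref{lem:hide} lets us treat the walls as fixed when only fine details of
the data are left random.

\begin{lemma}\label{lem:hide}
Fix $j\leq J$ and $w\leq n^{-11/12}$, and let
$\vartheta=(\tm^{(0)},\ldots,\tm^{(j)})$. For each possible value $t$ of
$\vartheta$, let $R_t$ be a statistic. Suppose that w.h.p.\ every $X'$ with
$R_\vartheta(X')=R_\vartheta(X)$ is obtained from $X$ by moving at most $Cnw$
non-seed observations by at most $2w$ each, without changing their cells under
$\tm^{(0)},\ldots,\tm^{(j-1)}$. Then w.h.p.\ the conditional distribution of
$X$ given $(U,\vartheta,R_\vartheta(X))$ is the one obtained by treating
$\vartheta$ as non-random.
\end{lemma}
\begin{proof}
Given $U$, the variable $\vartheta$ takes countably many values. The
conditional distribution at $(t,r)$ is therefore that of $X$ given $R_t(X)=r$,
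further conditioned on $\vartheta=t$. Each $U_{j'}$ is independent of the
averages that it rounds, so w.h.p.\ these averages are at distance at least
$n^{-7/4}$ from the boundary of their rounding cell. The moves in the statement
change them by $O(w^2)=o(n^{-7/4})$. By induction on the step, every such $X'$
has the same $\vartheta$, and the further conditioning is vacuous.
\end{proof}

\subsubsection{Walls of different steps are separated}
\begin{lemma}\label{lem:sep}
Let $\epsilon_j=7^{-j}/4$ for $0\leq j\leq J$. W.h.p., any two walls from
different steps among $0,\ldots,j$ have separation at least
$n^{-1+\epsilon_j}$, and all slacks of the seeds at these steps are at least
$n^{-1+\epsilon_j}$.
\end{lemma}
\begin{proof}
The case $j=0$ is immediate. Assume the claim for some $j<J$, and put
$w=n^{-1+\epsilon_j/3}$ and $\eta'=n^{-1+\epsilon_{j+1}}$. Fix $k\neq k'$, and
let $x$ be a bounded function of $\vartheta=(\tm^{(0)},\ldots,\tm^{(j)})$ with
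values in $\mathbb R^q$. We show that, for every constant $C_1$,
\begin{align}\label{eq:anti}
\PP\big(|\delta_{kk'}(x;\tm^{(j+1)})|\leq C_1\eta'\big)\to0 .
\end{align}
The claim for $j+1$ follows by taking $x$ to be a seed, or the point of an
earlier wall that is nearest to the origin.

Write $\theta'=\theta^{(j+1)}$. The segment from $\theta_k'$ to $\theta'_{k'}$
leaves $V_k(\theta^{(j)})$ at a point $y_0$ strictly between its ends. Hence,
for some $\rho>0$,
\begin{align}\label{eq:pos}
\langle x-\theta'_k,\,y-\theta'_k\rangle\geq c\qquad\text{and}\qquad
\langle x-\theta'_{k'},\,y-\theta'_{k'}\rangle\geq c
\end{align}
whenever $\|y-y_0\|\leq\rho$ and $x$ is within $\rho$ of $H_{kk'}(\theta')$.
Indeed, for $y=y_0$ and $x\in H_{kk'}(\theta')$, both inner products are fixed
positive multiples of $\|\theta'_k-\theta'_{k'}\|^2$. We may assume that $x$ is
within $\rho$ of this hyperplane, as otherwise the event in \eqref{eq:anti}
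fails w.h.p.

The relative interiors of the facets are dense in the boundary of
$V_k(\theta^{(j)})$. We can therefore find $l\neq k$ and a closed ball $O$
within $\rho/2$ of $y_0$, centered on $H_{kl}(\theta^{(j)})$, on which
$\theta_k^{(j)}$ and $\theta_l^{(j)}$ are strictly nearer than all other
centers. Let $\Sigma$ consist of the points of $O\cap H_{kl}(\tm^{(j)})$
farther than $2w$ from all earlier walls. By the induction hypothesis and
\eqref{eq:two}, $\int_\Sigma\varphi\geq c$. By \eqref{eq:vc}, the number $M$ of
non-seed observations of the form $z+r\nu_{kl}$, with $z\in\Sigma$ and
$|r|\leq w$, lies between $cnw$ and $Cnw$.

Condition on everything except the signs of these $M$ coordinates $r$. By Lemma
\ref{lem:hide}, the signs are independent, and each is positive with
probability $1/2+O(w)$. Since $Mw\to0$, their joint distribution has density
$1+o(1)$ with respect to the uniform one. Let $\bar m$ be the vector of
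unrounded averages from step $j$, and consider
$F=\|x-\bar m_{k'}\|^2-\|x-\bar m_k\|^2$ as a function of the signs. For every
sign vector, $\bar m=\theta'+o(1)$. Changing one sign from negative to positive
transfers an observation near some $z\in\Sigma$ from cluster $l$ to cluster
$k$. With $n_k,n_{k'}$ denoting the cluster sizes, this increases $F$ by
\[
\frac{2\langle x-\theta_k',z-\theta_k'\rangle}{n_k}
+\mathbf 1\{l=k'\}\frac{2\langle x-\theta_{k'}',z-\theta_{k'}'\rangle}{n_{k'}}
+o(1/n)\ \geq\ \frac cn ,
\]
by \eqref{eq:pos}. We now use the argument of \citet{erdos}. Each set
$\{u\leq F<u+c/n\}$ is an antichain of sign vectors, and so has uniform
probability at most $M^{-1/2}$ by Sperner's theorem. The event in
\eqref{eq:anti} implies $|F|\leq C\eta'$. Its conditional probability is
therefore at most $Cn\eta'M^{-1/2}\leq Cn^{\epsilon_j/7-\epsilon_j/6}\to0$.
\end{proof}

\subsubsection{The boundary layer}
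From now on, $\eta=n^{-1+\epsilon_J}$, $w=n^{-1+\epsilon_J/3}$, and $N=nw$. For
a label sequence and one of its slack functions, define the \emph{base}
$\Sigma$ as the set of $z$ with $\|z\|\leq\log n$ at which this function
vanishes and all other slack functions of the sequence exceed $2w$. Its
\emph{cylinder} is $\{z+(t/n)\nu:z\in\Sigma,\ 0<t\leq N\}$. Points in a cylinder
have the given label sequence and exactly one slack at most $w$, so the
cylinders are disjoint.

Let $\mathcal I$ index the observations in cylinders, and write
$X_i=z_i+(t_i/n)\nu$ for $i\in\mathcal I$. Let $\cF$ be generated by $U$, the
centers $\tm^{(0)},\ldots,\tm^{(J)}$, the observations outside $\mathcal I$,
and the cylinder and the point $z_i$ of each $i\in\mathcal I$. Let $\Lambda$ be
the measure with surface density $\varphi$ on the disjoint union of the bases.

\begin{lemma}\label{lem:layer}
The following hold w.h.p.
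\begin{enumerate}
\item[(a)] Every observation with a slack at most $w$ belongs to $\mathcal I$,
no seed belongs to $\mathcal I$, and $|\mathcal I|\leq CN$.
\item[(b)] Given $\cF$, the $t_i$ are independent, with densities equal to
$(1+o(1))/N$ uniformly on $(0,N]$.
\item[(c)] The rounded run has the same labels as the original run.
\item[(d)] For each fixed $r\geq0$,
$N^{-1}\sum_{i\in\mathcal I}\|z_i\|^r=O(1)$. If a vector-valued function $v$ is
affine on each base with bounded, possibly random, coefficients, and $f$ is
continuous with polynomial growth, then
\[
N^{-1}\sum_{i\in\mathcal I}f(v(z_i))=\int f(v)\,d\Lambda+o(1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Compare the rounded run with the run on the data without a non-seed
observation $i$, using the same $U$. Suppose that their centers at some step
differ by at most $\rho$, where $1/n\leq\rho=o(1)$. Labels can then differ only
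within $C\rho\log n$ of a wall, and hence for at most $Cn\rho\log n$
observations. The next centers differ by at most $C\rho\log^2n$. Thus w.h.p.,
for all $i$ at once, the centers of the two runs differ by at most
$C(\log n)^{2J}/n$ at steps $0,\ldots,J$.

If $X_i$ has two slacks at most $3w$, it follows by Lemma \ref{lem:sep} that
$X_i$ is within $4w$ of two walls of the reduced run whose separation is at
least $\eta/2$. Those walls are independent of $X_i$. By \eqref{eq:two} and a
union bound, the probability that this occurs for some $i$ is at most
$o(1)+Cnw^2(\log n)/\eta\to0$. So an observation with one slack at most $w$ has
all others above $3w$, and lies in a cylinder. The seeds are excluded by Lemma
\ref{lem:sep}, and the bound on $|\mathcal I|$ follows from \eqref{eq:vc}.

(b) By Lemma \ref{lem:hide}, the $t_i$ are independent with densities
proportional to $\varphi(z_i+(t/n)\nu)$. These vary by a factor
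$1+O(w\log n)$.

(c) By (a) and (b),
\begin{align}\label{eq:min}
\PP\big(\min_{i\in\mathcal I}t_i\leq\rho\mid\cF\big)\leq C\rho
\qquad\text{for all }\rho>0 .
\end{align}
So w.h.p.\ all slacks exceed $n^{-5/4}$. One rounding changes a slack by
$O(n^{-3/2}\log n)$, and (c) follows by induction on the step.

(d) If $D$ is a subset of a base defined by a bounded number of quadratic
inequalities, then \eqref{eq:vc} shows that the number of $z_i$ in $D$ is
$N(\Lambda(D)+O(n^{-c}))$. Taking $D=\{\|z\|>u\}$ and integrating over
$u\leq\log n$ bounds the moments. The second claim then reduces to a bounded
range of $z$, where it follows by partitioning into small boxes.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main}(i) and \ref{thm:unknown}}
\label{app:suff}
Fix $\cV$, and let $p$ be either $p_\sigma(\cV)$ or $p^*(\cV)$. We first
parametrize the curve that defines $p$ as $X(s)$, with $X(0)=X$, so that the
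following hold.
\begin{itemize}
\item The untruncated density of $s$ is proportional to $e^{-g(s)}$, where $g$
is convex, $g(0)=0$, and $g(s)\to s$ uniformly on bounded sets.
\item There are non-random affine maps $a_k:\mathbb R^q\to\mathbb R^q$ such
that, uniformly over $i\in\cC_k$ and bounded $s$,
\[
X_i(s)=X_i+\frac sn\,a_k(X_i)+o\big((1+\|X_i\|)/n\big),
\]
and
\begin{align}\label{eq:norm}
\sum_{k=1}^K\int_{V_k(\theta^{(J)})}
\big(\langle x,a_k(x)\rangle-\operatorname{div}a_k\big)\,d\gamma(x)=1 .
\end{align}
\end{itemize}

Regard $\cV$ as a graph on $[K]$. Each row of $\PE X$ indexed by $\cC_k$ equals
the average over $\cC_k$ minus the average over all observations in the
connected component of $k$. It converges to a vector $u_k$, and $T=\|\PE X\|$
satisfies
\[
T^2/n\to\kappa=\sum_k\pi_k\|u_k\|^2=\sum_k\pi_k\langle u_k,\theta_k\rangle>0 .
\]
For $p_\sigma$, take $\psi=T+s/T$. Then both properties hold with
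$a_k=u_k/\kappa$. For $p^*$, we have
\[
S^2/n\to\kappa_1=\sum_{k\in\mathcal K}\int_{V_k(\theta^{(J)})}
\|x-\theta_k\|^2\,d\gamma,\qquad
d^*/S^2\to\lambda_*=\frac q{\kappa_1}\sum_{k\in\mathcal K}\pi_k .
\]
Take $r=T+s/(\lambda_*T)$ in \eqref{eq:arc}. Then $g(s)\to s$ and
\[
a_k(x)=\frac1{\lambda_*}\left(\frac{u_k}\kappa
-\mathbf 1\{k\in\mathcal K\}\frac{x-\theta_k}{\kappa_1}\right),
\]
so the left side of \eqref{eq:norm} is $(1-1+\lambda_*)/\lambda_*=1$.

With the labels held fixed, the centers computed from $X(s)$ are
$m^{(j)}+(s/n)b^{(j)}+o(1/n)$. Here $b^{(j)}$ is non-random for $j\geq1$, and
$b_l^{(0)}=a_k(X_l)$ if seed $l$ has final label $k$. On the base of the label
sequence $(k_0,\ldots,k_J)$ and the slack function
$\delta_{k_jl}(\cdot\,;\tm^{(j)})$, define the \emph{speed}
\begin{align}\label{eq:speed}
v(z)=\langle\nu_{k_jl},a_{k_J}(z)\rangle
+\big\langle\nabla_m\delta_{k_jl}(z;\tm^{(j)}),\,b^{(j)}\big\rangle .
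\end{align}
It is $\cF$-measurable, and affine with bounded coefficients. Put $v_i=v(z_i)$
and
\[
A=\min_{i:\,v_i>0}\frac{t_i}{v_i},\qquad
B=\min_{i:\,v_i<0}\frac{t_i}{|v_i|},\qquad
\lambda_\pm=\int v^\pm\,d\Lambda ,
\]
where an empty minimum is $\infty$. Note that $\lambda_\pm=O(1)$.

\begin{lemma}\label{lem:flux}
$\lambda_+-\lambda_-\to1$.
\end{lemma}
\begin{proof}
Each base lies in a face $V_k(\tm^{(j)})\cap V_l(\tm^{(j)})$. Discard the
points of this face that have norm above $\log n$, or lie within $2w$ of a wall
of another step, or of another wall of step $j$ involving $k$ or $l$. By Lemma
\ref{lem:sep} and \eqref{eq:two}, they contribute $o(1)$ to the surface
integral of $(1+\|z\|)\varphi(z)$. Each remaining point belongs to exactly one
base on each side of the face, and the two label sequences differ only at step
$j$. Since $\delta_{lk}=-\delta_{kl}$, the two speeds at the point add up to
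\begin{align}\label{eq:add}
0\quad\text{if }j<J,\qquad\qquad
\langle\nu_{kl},a_k(z)-a_l(z)\rangle\quad\text{if }j=J .
\end{align}
With $\nu$ denoting the inward normal, the divergence theorem now gives
\[
\int v\,d\Lambda
=\sum_k\int_{\partial V_k(\tm^{(J)})}\langle\nu,a_k\rangle\varphi+o(1)
=-\sum_k\int_{V_k(\tm^{(J)})}\operatorname{div}(a_k\varphi)+o(1),
\]
which tends to 1 by \eqref{eq:norm}.
\end{proof}

We next add the view to the conditioning. Within each cylinder, group the
observations into pairs in order of their indices, leaving at most one
singleton. Let $\cG$ be generated by $\cF$, the sum of the $t_i$ over each
group, and $Y$. Paired observations share their labels and their normal $\nu$,
so all unrounded averages are $\cG$-measurable. By Lemma \ref{lem:layer}(c),
the view $\cW_\tau$ w.h.p.\ coincides with a $\cG$-measurable variable.

\begin{lemma}\label{lem:exp}
If $n\tau\to\infty$, then for all $a,b\geq0$ and $\alpha\in(0,1)$,
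\[
\PP(A>a,\,B>b\mid\cG)-e^{-a\lambda_+-b\lambda_-}\to0
\qquad\text{and}\qquad\PP(\Psi(A,B)\leq\alpha\mid\cG)\to\alpha .
\]
\end{lemma}
\begin{proof}
Let $\beta_i=av_i^++bv_i^-$, which is $O(\log n)$. The event $\{A>a,B>b\}$ says
that $t_i>\beta_i$ for all $i$. For a group $I$, let $\rho_I$ be the
probability given $\cG$ that $t_i\leq\beta_i$ for some $i\in I$. The groups are
independent given $\cG$, so the event has conditional probability
$\prod_I(1-\rho_I)$. This is within $\sum_I\rho_I^2$ of $\exp(-\sum_I\rho_I)$.
Given $\cF$, the $\rho_I$ are independent, and by Lemma \ref{lem:layer},
\[
\EE\Big[\sum_I\rho_I\,\Big|\,\cF\Big]=\frac{1+o(1)}N\sum_i\beta_i
=a\lambda_++b\lambda_-+o(1).
\]
By Chebyshev's inequality, the first claim follows once we show that
$\sum_I\EE[\rho_I^2\mid\cF]\to0$.

The singletons contribute $O((\log n)/N)$. For a pair $I=\{i,i'\}$, we have
$\rho_I^2\leq2\rho_i^2+2\rho_{i'}^2$, where
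$\rho_i=\PP(t_i\leq\beta_i\mid\cG)$. The rows $Y_i$ and $Y_{i'}$ reveal $t_i$
and $t_{i'}$ up to independent Gaussian errors of standard deviation $n\tau$.
As the sum is known, this amounts to observing $t_i+\omega\zeta$, where
$\omega=n\tau/\sqrt2$ and $\zeta$ is standard normal and independent of $X$. Up
to a factor $1+o(1)$, the conditional density of $t_i$ at $t$ is thus
proportional to
\[
\exp\Big\{-\tfrac12\big((t-t_i)/\omega-\zeta\big)^2\Big\}
\]
on the set where both $t$ and $t_i+t_{i'}-t$ lie in $(0,N]$. If
$t_i\leq\beta_i$, this set contains $[t_i,t_i+\ell]$, where
$\ell=\min(\omega,t_{i'}/2)$. On that event we therefore have
$\rho_i\leq C\beta_i\ell^{-1}e^{(1+|\zeta|)^2/2}$. Using
$\rho_i\leq\rho_i^{1/2}$, the independence of $t_i$, $t_{i'}$, and $\zeta$, and
$\EE e^{(1+|\zeta|)^2/4}<\infty$, we obtain
\[
\EE[\rho_i^2\mid\cF]=\EE\big[\mathbf 1\{t_i\leq\beta_i\}\rho_i\mid\cF\big]
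\leq\frac{C\beta_i^{3/2}}N\big(\omega^{-1/2}+N^{-1/2}\big).
\]
The sum over $i$ tends to zero by Lemma \ref{lem:layer}(d).

For the second claim, by Lemma \ref{lem:flux} and passing to subsequences, it
suffices to show that $\Psi(A,B)$ is uniform when $A$ and $B$ are independent
exponential variables with rates $\lambda+1$ and $\lambda\geq0$. If
$\lambda=0$, then $B=\infty$ and $\Psi=e^{-A}$ is uniform. Otherwise, the joint
density is proportional to $e^{-\lambda(a+b)}e^{-a}$. Given $A+B=\ell$, the
variable $A$ is then standard exponential truncated to $[0,\ell]$, and
$\Psi=(e^{-A}-e^{-\ell})/(1-e^{-\ell})$ is its survival function evaluated
at $A$.
\end{proof}

The variables $A$ and $B$ do not involve $\tau$. Lemma \ref{lem:exp} with
$\tau=1$ thus shows that $\Psi(A,B)$ is asymptotically uniform, and that $A$
and $1/A$ are bounded in probability.

\begin{lemma}\label{lem:approx}
Without conditioning on the seeds, $\EE|p-\Psi(A,B)|\to0$.
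\end{lemma}
\begin{proof}
Let $\cS$ be the truncation set in the coordinate $s$. Up to ties, $s\in\cS$ if
and only if all slacks of $X(s)$, computed from its unrounded centers with the
labels held fixed, are nonnegative. Fix $L\geq1$ and let $|s|\leq L$. Each
slack differs from its value in the rounded run on $X$ by $O((\log n)/n)$, so
slacks above $w$ remain positive. By Taylor expansion, $n$ times the remaining
slack of $i\in\mathcal I$ equals
\[
t_i+sv_i+o(1+\|z_i\|).
\]
Only indices with $t_i\leq CL(1+\|z_i\|)$ can matter. By Lemma
\ref{lem:layer}(b) and (d), the sum of $1+\|z_i\|$ over these indices is
bounded in probability. By \eqref{eq:min}, their $t_i$ are bounded away from
zero in probability. It follows that, within $[-L,L]$, the sets $\cS$ and
$[-A,B]$ differ by a set of Lebesgue measure $o(1)$.

By convexity, $\int_L^\infty e^{-g}\leq2e^{-L/2}$ w.h.p. Removing the part of
$\cS$ below $-L$ can only increase the p-value. Letting $n\to\infty$ and then
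$L\to\infty$, we obtain $(p-\Psi(A,B))^+\to0$. Now integrate over the seeds. By
the exact uniformity recalled in Sections \ref{sec:review} and
\ref{sec:unknown}, $\EE p\to1/2$. Since $\EE\Psi\to1/2$ as well,
\[
\EE|p-\Psi|=2\,\EE(p-\Psi)^+-\EE(p-\Psi)\to0. \qedhere
\]
\end{proof}

We now complete the proofs. Lemmas \ref{lem:exp} and \ref{lem:approx} give
$\EE|\PP(p\leq\alpha\mid\cG)-\alpha|\to0$. As $\cW_\tau$ w.h.p.\ equals a
$\cG$-measurable variable,
\[
\EE\big|\PP(p\leq\alpha\mid\cW_\tau)-\alpha\big|
=\sup_{|h|\leq1}\EE\big[h(\cW_\tau)(\mathbf 1\{p\leq\alpha\}-\alpha)\big]\to0 .
\]
For any $\tau$-rule, the quantity in Theorem \ref{thm:main}(i) is at most the
sum of these terms over the finitely many sets $\cV$. \qed

\subsection{Proof of Theorem \ref{thm:main}(ii)}\label{app:nec}
A rule may add further noise to $Y$, so we can assume that $n\tau$ equals a
constant $\omega_0>0$. We no longer condition on the seeds. Write $v^\cV$ for
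the speed \eqref{eq:speed} associated with $p_\sigma(\cV)$, and let
\[
\Delta_\cV=\mathbf 1\{p_\sigma(\cV)\leq\alpha\}
-\mathbf 1\{p_\sigma(\Vall)\leq\alpha\}.
\]
Consider the rule that chooses whichever of $\cV$ and $\Vall$ has the larger
conditional rejection probability. Its Type I error is
$\alpha+\frac12\EE|\EE[\Delta_\cV\mid\cW_\tau]|+o(1)$. If (ii) fails, then
along a subsequence
\begin{align}\label{eq:contra}
\EE\big|\EE[\Delta_\cV\mid\cW_\tau,U]\big|\to0\qquad\text{for every }\cV .
\end{align}
We show that \eqref{eq:contra} forces all the speeds to agree in the limit,
and that they do not.

\paragraph{The speeds differ.}
The graph of cells $V_k(\theta^{(J)})$ that share a facet is connected, and so
has at least two edges. At most one $\theta_r$ is zero. Hence some edge $(k,l)$
omits an index $r$ with $\theta_r\neq0$. For $\cV=\{(k,l)\}$, the constants
$\kappa$ of Appendix \ref{app:suff} satisfy
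\[
\kappa^{\cV}\leq\pi_k\|\theta_k\|^2+\pi_l\|\theta_l\|^2
<\sum_r\pi_r\|\theta_r\|^2=\kappa^{\Vall}.
\]
For both $\cV$ and $\Vall$, the sum \eqref{eq:add} on this face equals
$\langle\nu_{kl},\theta_k-\theta_l\rangle/\kappa$. The numerator has a positive
limit, because each centroid is interior to its cell. Therefore, w.h.p.,
\begin{align}\label{eq:differ}
\sum_{\cV}\int|v^\cV-v^{\Vall}|\,d\Lambda\geq c ,
\end{align}
where $c>0$ depends only on the seeds.

\paragraph{Passing to a limit.}
Let $\mathbf v=(v^\cV)_\cV$, and let $\Gamma_n$ be the image of $\Lambda$ under
$\mathbf v$. The integrals $\int(1+\|\mathbf v\|^2)\,d\Gamma_n$ are bounded in
probability. Along a further subsequence, $\Gamma_n$ therefore converges in
distribution to a finite random measure $\Gamma$, in the topology given by
continuous test functions of at most linear growth. By Lemma \ref{lem:flux} and
\eqref{eq:differ}, almost surely
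\begin{align}\label{eq:limit}
\int v^\cV d\Gamma=1\ \text{ for every }\cV,\qquad
\sum_\cV\int|v^\cV-v^{\Vall}|\,d\Gamma>0 .
\end{align}
Put $\zeta_i=\langle W_i,\nu\rangle$ for $i\in\mathcal I$. By Lemma
\ref{lem:layer}(b) and (d) and the Poisson limit theorem for independent rare
events, the points $(\mathbf v_i,t_i,\zeta_i)$ converge, jointly with
$\Gamma_n$, to a point process that is Poisson given $\Gamma$. Its intensity is
the product of $\Gamma$, Lebesgue measure on $(0,\infty)$, and
$\mathcal N(0,1)$. The conditional expected number of points with
$\|\mathbf v_i\|>R$ and $t_i\leq L\|\mathbf v_i\|$ is $O(L/R)$, so the pairs
$(A,B)$ for all $\cV$ converge jointly as well. In the limit each $\Psi(A,B)$
is uniform given $\Gamma$. By Lemma \ref{lem:approx}, the $\Delta_\cV$ also
converge, and we keep the same notation for their limits.

For a continuous $f$ with compact support, let
$G=\sum_if(\mathbf v_i,t_i+\omega_0\zeta_i)$. By Lemma \ref{lem:layer}(c),
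$\Gamma_n$ w.h.p.\ equals a function of $(\cW_\tau,U)$. The same is true of
$G$, up to $o(1)$. Indeed, extend \eqref{eq:speed} to $\mathbb R^q$ by the same
formula, and sum $f(\mathbf v(Y_i),n\delta(Y_i))$ over all observations and all
of their slack functions $\delta$. W.h.p.\ the terms with slack above $w$
vanish. In the others, $n\delta(Y_i)=t_i+\omega_0\zeta_i$ and
$\mathbf v(Y_i)=\mathbf v_i+O(w)$, and the number of nonzero terms is bounded
in probability. It now follows from \eqref{eq:contra} that, in the limit,
$\EE[\Delta_\cV h(\Gamma,G)]=0$ for all bounded continuous $h$. Hence
\begin{align}\label{eq:orth}
\EE[\Delta_\cV\,G\mid\Gamma]=0 .
\end{align}

\paragraph{The speeds agree.}
Fix a value of $\Gamma$ that satisfies \eqref{eq:limit}, and satisfies
\eqref{eq:orth} for a countable dense family of functions $f$. Let
$\alpha+e^\cV(v,t)$ be the limiting rejection probability for $\cV$ after one
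point with speed $v$ and coordinate $t$ is added to the Poisson process. The
Mecke equation \citep[Theorem 4.1]{lastpenrose} states that
$\EE\sum_{x\in\Pi}F(x,\Pi)=\int\EE F(x,\Pi\cup\{x\})\,\mu(dx)$ for a Poisson
process $\Pi$ with diffuse intensity $\mu$. Applied to \eqref{eq:orth}, it
shows that for $\Gamma$-almost every $\mathbf v$, the bounded function
\[
t\longmapsto\mathbf 1\{t>0\}\big(e^\cV(v^\cV,t)-e^{\Vall}(v^{\Vall},t)\big)
\]
has zero convolution with $\mathcal N(0,\omega_0^2)$. By completeness of the
normal location family, it vanishes almost everywhere.

It remains to recover $v$ from $e^\cV(v,\cdot)$. The function $\Psi(a,b)$
decreases in $a$, and increases to $e^{-a}$ as $b\to\infty$. If $v\leq0$, the
added point can only reduce $B$, so $e^\cV\geq0$. If $v>0$, it replaces $A$ by
$\min(A,t/v)$, so $e^\cV\leq0$. For $t/v\geq\log(1/\alpha)$ this never changes
the decision. For $t/v<\log(1/\alpha)$ it does so whenever $A$ and $B$ are
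large enough, which has positive probability. In all cases,
\[
\{t>0:e^\cV(v,t)<0\}=\big(0,\ v^+\log(1/\alpha)\big).
\]
Thus $(v^\cV)^+=(v^{\Vall})^+$ holds $\Gamma$-almost everywhere. By
\eqref{eq:limit}, the two tests then have the same rates $\lambda_\pm$, so
$e^\cV$ and $e^{\Vall}$ are the same function $e$. We have $e(0,\cdot)=0$. For
$v<0$, $e(v,t)$ is a nonincreasing function of $t/|v|$, with limits $1-\alpha$
at zero and $0$ at infinity. The length of $\{t:e(v,t)>(1-\alpha)/2\}$ is
therefore a fixed positive multiple of $v^-$, and the negative parts agree too.
This holds for every $\cV$, which contradicts \eqref{eq:limit}. \qed

\subsection{Remaining proofs}\label{app:rest}

\subsubsection{Proof of Proposition \ref{prop:single}}
Let $(k,k')$ be the chosen pair, let $D$ be the distance between its centers,
and put $t=\psi/T_\sigma$. With the labels held fixed, this distance in
$x_\sigma(\psi)$ is $tD$. The two centers move with speeds
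$D|\cC_{k'}|/(|\cC_k|+|\cC_{k'}|)$ and $D|\cC_k|/(|\cC_k|+|\cC_{k'}|)$, and the
other centers are fixed. Any other distance between centers is thus Lipschitz
in $t$ with a constant below $D$, and $tD$ minus that distance is strictly
increasing. So the pair is the closest on an initial interval of values of
$\psi$, and the farthest on a final interval. Conditioning on an initial
interval containing $T_\sigma$ lowers the upper tail probability, and
conditioning on a final interval raises it. This gives the two inequalities.

Under a common mean, $\EE p_{\sigma,\mathrm{adj}}\to1/2$ by exact uniformity,
and $\EE p_\sigma(\hV)\to1/2$ by Theorem \ref{thm:main}(i). The difference has
a constant sign, so it tends to zero in mean. \qed

\subsubsection{Proof of Theorem \ref{thm:exact}}
Fix a value of the labels and a set $\cV$ for which $H_{0,\cV}$ holds, and let
$Z=(\PE X/\|\PE X\|,\,(I_n-\PE)X)$ for this fixed projection. Since
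$\PE\mu=0$, the statistic $T_\sigma$ has the $\chi_d$ distribution and is
independent of $Z$. Given $Z$ and $T_\sigma=\psi$, the density of $Y$ is
proportional in $\psi$ to $\exp\{-(\psi-y)^2/(2\tau^2)\}$, where
\[
y=\frac{\langle Y,\PE X\rangle}{\sigma\|\PE X\|}=T_\sigma+\tau\xi
\]
is a function of $(Y,Z)$. Given $Z$, the labels take the fixed value exactly
when $T_\sigma\in\cS_\sigma$. Hence \eqref{eq:tilt} is proportional to the
density of $T_\sigma$ given $(\cC(X),Y,Z)$, and $p_{\sigma,\tau}(\cV)$ is
conditionally uniform. Since $\hV$ is a function of $(\cC(X),Y)$, averaging
over $Z$ proves the theorem. The same argument applies if we also condition on
the component of $\cS_\sigma$ that contains $T_\sigma$. \qed

\subsubsection{Proof of Proposition \ref{prop:close}}
By enlarging $C$, we may assume that $\eta$ is below any given absolute
constant. Put $L=2\log(1/\eta)$ and $\psi=T_\sigma+s/h$. Write the $\chi_d$
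density and the density \eqref{eq:tilt} as multiples of $e^{-g_0(s)}$ and
$e^{-g_1(s)}$, where $g_0$ and $g_1$ are convex and vanish at 0.

Since $T_\sigma\geq h\geq1/\eta$, we have $\psi\geq T_\sigma/2$ for
$|s|\leq L$. Also $g_0'(0)=1$, and on this range
\[
g_0''=\frac{1+(d-1)/\psi^2}{h^2}\leq5\eta^2,\qquad
|g_1'-g_0'|=\Big|\frac{s}{(\tau h)^2}-\frac{\xi}{\tau h}\Big|\leq2\eta .
\]
Both derivatives therefore lie in $[1/2,3/2]$ on $[-L,L]$. By convexity, both
functions are at least $s/2$ for all $s\geq0$.

Now restrict the truncation interval to $[-L,L]$. If it extends above $L$, we
remove a mass of at most $2e^{-L/2}=2\eta$ from a total of at least
$\int_0^1e^{-3s/2}ds\geq1/2$. If it extends below $-L$, the p-value is at most
$2/\int_0^Le^{s/2}ds\leq2\eta$, both before and after the restriction. Each
p-value thus changes by at most $6\eta$. On $[-L,L]$ we have
$|g_1-g_0|\leq2\eta L$. The log-odds of the restricted p-values then differ by
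at most $4\eta L$, and the p-values themselves by at most $\eta L$. Altogether,
$|p_{\sigma,\tau}-p_\sigma|\leq12\eta+2\eta\log(1/\eta)$. \qed

\end{document}
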